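\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\dom}{\mathcal{D}}
\newcommand{\xt}{\tilde{x}}
\newcommand{\yt}{\tilde{y}}
\newcommand{\Bt}{\tilde{B}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{\LARGE\bf A short convergence proof for online estimation of Hilbert-Schmidt operators with a uniformly continuous regressor}
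\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A short proof is given for the convergence of the adaptive observer of Brivadis, Chaillet and Auriol, which estimates Hilbert-Schmidt operators online. It consists of one energy estimate and two comparisons of a function with its local mean. As in their work, the unmeasured dynamics is strongly dissipative and the regressor maps are bounded, the one acting on the unmeasured state being globally Lipschitz. The state estimate then converges for all positive gains. The operator estimates converge in the norm weighted by the excitation if the regressor is persistently exciting and uniformly continuous in time. This continuity is weaker than the bound on the time derivative used in the original proof. The original statement omits that bound, and an example with constant inputs shows that it is false as printed.
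\end{abstract}

\section{Introduction}

An adaptive observer uses the measured part of a trajectory to recover both the rest of the state and the unknown coefficients of the model. Its analysis usually has two stages: a Lyapunov function shows that the state is tracked, and persistence of excitation then forces the coefficients to converge (see \cite{MN77,NA89,Bes00} in finite dimension and \cite{BSDR97,GPK20} in infinite dimension). Brivadis, Chaillet and Auriol \cite[Theorem~4.4]{BCA22} followed this scheme for unknown Hilbert-Schmidt operators, with the synaptic kernels of neural fields in view. Their first stage needs a lower bound on the observer gain. Their second stage applies Duhamel's formula twice, expands an auxiliary quadratic functional, seeks a uniform $W^{2,2}$ bound through nonlinear semigroup estimates, and invokes a Sobolev interpolation inequality.

We remove all of these steps. Besides an energy estimate, we use only the fact that a function differs from its mean over a short interval by at most its oscillation there. We keep the structural hypotheses of \cite{BCA22}: strong dissipativity of the unmeasured dynamics, and bounded regressor maps, the first of which is globally Lipschitz. Under them, Theorem~\ref{th:main} gives state convergence for all positive gains. It gives operator convergence, in the same weighted norm as \cite{BCA22}, when the regressor is persistently exciting and uniformly continuous in time.

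The last hypothesis is a correction. The proof in \cite{BCA22} uses a bound on the time derivative of the regressor, which does not follow from the assumptions of that theorem. The same authors later noted that boundedness of the inputs was missing \cite[footnote to Theorem~3.2]{BCA24}. Bounded inputs do suffice for neural fields, but not in the abstract setting: Section~\ref{sec:counter} gives a counterexample with constant inputs. The printed claim on operator convergence therefore cannot be proved. We prove it under the property that the original proof relies on, relaxed from a bounded derivative to uniform continuity.

The ingredients of our proof are known. The observer, the excitation condition, the weighted energy and the final summation over a Hilbert basis come from \cite{BCA22}. The comparison with a local mean is the device by which Farkas and Wegner \cite{FW16} prove Barb\u{a}lat's lemma, and its first use below reproves the variant in \cite{Tao97}. Freezing the parameter error over a time window is a classical idea, for which we refer to Morgan and Narendra \cite{MN77}; it also appears in \cite{BCA22}. The closest short argument we know is that of Guo, Paruchuri and Kurdila \cite[Theorem~2]{GPK20}. It treats a scalar unknown function and starts from an integrated form of excitation, which is not available here (Remark~\ref{rem:integrated}). The simplification comes from applying the mean comparison directly to the regressor multiplied by the frozen error, so that the excitation condition is used as it stands.

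\paragraph*{Notation}
Hilbert spaces are real and separable. We write $\LL_2(V,Y)$ for the space of Hilbert-Schmidt operators from $V$ to $Y$. Its norm is given by $\|B\|_\HS^2=\sum_k\|Be_k\|^2$ for any Hilbert basis $(e_k)$ of $V$; it dominates the operator norm, and $\|B^*\|_\HS=\|B\|_\HS$. For $\eta\in Y$ and $\zeta\in V$, the operator $\eta\zeta^*:=\langle\zeta,\cdot\rangle\eta$ satisfies
\begin{equation}\label{eq:rankone}
\|\eta\zeta^*\|_\HS=\|\eta\|\,\|\zeta\|,
\qquad
\langle\eta\zeta^*,B\rangle_\HS=\langle\eta,B\zeta\rangle .
\end{equation}
For $f:\R_+\to V$ and $h>0$, set $\omega_f(h)=\sup_{|s-\sigma|\leq h}\|f(s)-f(\sigma)\|$. Thus $f$ is uniformly continuous if and only if $\omega_f(h)\to0$ as $h\to0$.

\section{Problem statement}

\subsection{Functional setting}

Let $X$ and $Y$ be Hilbert spaces. The system studied in \cite{BCA22} is
\begin{equation}\label{eq:syst}
\left\{
\begin{aligned}
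&\dot x=A_1(x)+\psi(y)+u_1\\
&\dot y=A_2(y)+B_1\phi_1(x)+B_2\phi_2(y)+u_2 .
\end{aligned}
\right.
\end{equation}
The operators $A_1$ on $X$ and $A_2$ on $Y$ are densely defined, single-valued and $m$-dissipative, and may be nonlinear. The operators $B_1:X\to Y$ and $B_2:Y\to Y$ are linear and bounded. The maps $\psi:Y\to X$, $\phi_1:X\to X$ and $\phi_2:Y\to Y$ are Lipschitz on bounded sets, and the inputs $u_1,u_2$ are locally absolutely continuous. Solutions are strong: they are locally absolutely continuous, take values in the domains of the operators, and satisfy the equations almost everywhere. The \emph{regressor} along a solution is the signal
\[
g(t):=\big(\phi_1(x(t)),\phi_2(y(t))\big)\in X\times Y .
\]

\subsection{Problem formulation}

The signals $y$, $u_1$, $u_2$ are measured, and the aim is to recover $x$, $B_1$, $B_2$ from their past values. The other data of \eqref{eq:syst} are known. The following two assumptions are those of \cite{BCA22}.

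\begin{assumption}[Strong dissipativity]\label{ass:diss}
For some $\alpha>0$ and all $x_1,x_2\in\dom(A_1)$,
\[
\langle A_1(x_1)-A_1(x_2),x_1-x_2\rangle\leq-\alpha\|x_1-x_2\|^2 .
\]
\end{assumption}

\begin{assumption}[Hilbert-Schmidt operators]\label{ass:hs}
$B_1\in\LL_2(X,Y)$ and $B_2\in\LL_2(Y,Y)$.
\end{assumption}

\section{Kernel reconstruction of neural fields}\label{sec:nf}

The motivating example is a neural field on a compact set $\Omega\subset\R^q$, with an unmeasured population $z_1\in X=L^2(\Omega;\R^{n-m})$ and a measured population $z_2\in Y=L^2(\Omega;\R^m)$:
\begin{equation}\label{eq:nf}
\tau_i\dot z_i=-z_i+u_i+W_{i1}S_1(z_1)+W_{i2}S_2(z_2),\qquad i\in\{1,2\}.
\end{equation}
Here $\tau_i$ is multiplication by a positive diagonal matrix that is continuous on $\Omega$, $W_{ij}$ is an integral operator with square-integrable kernel, and $S_j$ is a bounded and globally Lipschitz activation function acting pointwise.

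This is system \eqref{eq:syst} with $(x,y)=(z_1,z_2)$, inputs $\tau_i^{-1}u_i$, and
\[
A_1=\tau_1^{-1}(W_{11}S_1-\Id),\quad A_2=-\tau_2^{-1},\quad \psi=\tau_1^{-1}W_{12}S_2,\quad \phi_j=S_j,\quad B_j=\tau_2^{-1}W_{2j}.
\]
Assumption~\ref{ass:hs} is automatic. Assumption~\ref{ass:diss} holds, for instance, if $\tau_1$ is a scalar constant and $\operatorname{Lip}(S_1)\|W_{11}\|<1$. Whenever it holds, $A_1$ is continuous, everywhere defined and dissipative, hence $m$-dissipative.

\section{Online estimation of Hilbert-Schmidt operators}

\subsection{Adaptive observer design}

The observer of \cite{BCA22}, modeled on the finite-dimensional one of \cite{Bes00}, is
\begin{equation}\label{eq:obs}
\left\{
\begin{aligned}
&\dot{\hat x}=A_1(\hat x)+\psi(y)+u_1\\
&\dot{\hat y}=A_2(y)+\hat B_1\phi_1(\hat x)+\hat B_2\phi_2(y)+u_2-\beta(\hat y-y)\\
&\dot{\hat B}_1=-\gamma_1(\hat y-y)\phi_1(\hat x)^*\\
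&\dot{\hat B}_2=-\gamma_2(\hat y-y)\phi_2(y)^* ,
\end{aligned}
\right.
\end{equation}
with initial condition in $\dom(A_1)\times Y\times\LL_2(X,Y)\times\LL_2(Y,Y)$.

If $(x,y)$ is defined on $\R_+$, so is the observer. Indeed, for $m$-dissipative $A_1$ and locally absolutely continuous $f$, the equation $\dot\xi=A_1(\xi)+f$ has a unique strong solution on $\R_+$ from each point of $\dom(A_1)$ \cite[Chapter~IV, Theorem~4.1]{Sho}. This provides $\hat x$. The other three equations form an affine differential equation for $(\hat y-y,\hat B_1,\hat B_2)$, whose coefficients are bounded operators depending continuously on time. Its solutions are global and of class $C^1$.

\subsection{Main result}

\begin{definition}[Persistence of excitation \cite{BCA22}]
Let $P$ be a bounded self-adjoint positive-definite operator on a Hilbert space $V$. A continuous $g:\R_+\to V$ is \emph{persistently exciting with respect to $P$} if, for some $T,\kappa>0$,
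\begin{equation}\label{eq:pe}
\int_t^{t+T}\langle g(s),v\rangle^2\,\dd s\geq\kappa\|Pv\|^2\qquad\text{for all }t\geq0\text{ and }v\in V .
\end{equation}
\end{definition}

\begin{theorem}[Observer convergence]\label{th:main}
Let Assumptions~\ref{ass:diss} and~\ref{ass:hs} hold, let $\phi_1$ and $\phi_2$ be bounded, and let $\phi_1$ be globally Lipschitz. Let $(x,y)$ solve \eqref{eq:syst} on $\R_+$. Then, for all gains $\beta,\gamma_1,\gamma_2>0$, every solution of \eqref{eq:obs} has the following properties.
\begin{enumerate}
\item[(i)] $\|\hat x(t)-x(t)\|\to0$ and $\|\hat y(t)-y(t)\|\to0$ as $t\to+\infty$, and $\|\hat B_1-B_1\|_\HS$ and $\|\hat B_2-B_2\|_\HS$ are bounded.
\item[(ii)] Let $P_X$ and $P_Y$ be bounded self-adjoint positive-definite operators on $X$ and $Y$. If the regressor $g$ is persistently exciting with respect to $P=\diag(P_X,P_Y)$ and uniformly continuous on $\R_+$, then
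\[
\lim_{t\to+\infty}\|(\hat B_1(t)-B_1)P_X\|_\HS=\lim_{t\to+\infty}\|(\hat B_2(t)-B_2)P_Y\|_\HS=0 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with the original statement]\label{rem:compare}
The conclusions are those of \cite[Theorem~4.4]{BCA22}. The hypotheses differ in two places.

First, that theorem requires $4\alpha\beta>\operatorname{Lip}(\phi_1)^2\|B_1\|^2$. This condition, which involves the unknown $B_1$, is not needed.

Second, in place of uniform continuity of $g$, it asks that $\phi_1$ and $\phi_2$ be differentiable with bounded derivatives. Its proof infers that $\dot g$ is bounded from bounds on the derivatives of the \emph{errors}, whereas $\dot g$ involves $\dot x$ and $\dot y$. Whenever $\dot g$ is indeed bounded, $g$ is Lipschitz and (ii) applies. In particular, (ii) covers the original hypotheses along every solution with $\dot x$ and $\dot y$ essentially bounded. It also covers the reading in which the bounded derivatives are those of $t\mapsto\phi_1(x(t))$ and $t\mapsto\phi_2(y(t))$. With no regularity in time, the conclusion can fail (Proposition~\ref{prop:counter}), but the bound \eqref{eq:final} below remains valid.
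\end{remark}

\begin{remark}[Integrated excitation]\label{rem:integrated}
The argument of \cite{GPK20}, following \cite{MN77}, needs a constant $c>0$ such that $|\int_I\langle g(s),v\rangle\,\dd s|\geq c\|Pv\|$ on suitable intervals $I$. This does not follow from \eqref{eq:pe}, even for Lipschitz $g$. Take the example of \cite{BCA22}, namely $g(t)=(k^{-2}\sin kt)_{k\geq1}$ and $P=\diag(k^{-2})$ on $\ell^2$. It satisfies \eqref{eq:pe} with $T=2\pi$ and $\kappa=\pi$. Yet for the $k$-th basis vector $v$, the integral over any interval has modulus at most $2k^{-3}$, while $\|Pv\|=k^{-2}$.
\end{remark}

\subsection{Application to neural fields}

For neural fields, the regularity of $g$ can be read off the inputs. The case of bounded inputs is already in \cite[Proposition~2.1]{BCA24}.

\begin{corollary}[Neural fields estimation]\label{cor:nf}
In the setting of Section~\ref{sec:nf}, let Assumption~\ref{ass:diss} hold, and let each input $u_i$ be locally absolutely continuous and either bounded or uniformly continuous. Then $g$ is Lipschitz along every solution of \eqref{eq:nf}. Hence, for the observer \eqref{eq:obs} with any positive gains, (i) holds, and persistence of excitation with respect to $P$ suffices for the limits in (ii).
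\end{corollary}

\begin{proof}
Write \eqref{eq:nf} as $\tau\dot z=-z+u+WS(z)$, and set $\bar u(t)=\int_t^{t+1}u(s)\,\dd s$. The increments of $u$ over intervals of length at most $1$ are bounded, so $u-\bar u$ and $\dot{\bar u}$ are bounded. The function $v=z-\bar u$ satisfies
\[
\tau\dot v=-v+\big(u-\bar u+WS(z)-\tau\dot{\bar u}\big),
\]
and the term in parentheses is bounded. Since $\|\ee^{-t\tau^{-1}}\|$ decays exponentially, $v$ is bounded, hence so are $\dot v$ and $\dot z=\dot v+\dot{\bar u}$. Thus $g=S(z)$ is Lipschitz, and Theorem~\ref{th:main} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

For a continuous Hilbert-valued function $f$ and $h>0$, writing $f(s)$ as the mean over $\sigma\in[s,s+h]$ of $f(\sigma)+(f(s)-f(\sigma))$ gives
\begin{equation}\label{eq:mean}
\|f(s)\|\leq\frac1h\Big\|\int_s^{s+h}f(\sigma)\,\dd\sigma\Big\|+\omega_f(h).
\end{equation}
Set $\xt=\hat x-x$, $\yt=\hat y-y$, $\Bt_i=\hat B_i-B_i$ and $d=\phi_1(\hat x)-\phi_1(x)$. Subtracting \eqref{eq:syst} from \eqref{eq:obs}, we get $\dot\xt=A_1(\hat x)-A_1(x)$ and
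\begin{equation}\label{eq:err}
\left\{
\begin{aligned}
&\dot\yt=-\beta\yt+\Bt_1\phi_1(\hat x)+\Bt_2\phi_2(y)+B_1d\\
&\dot\Bt_1=-\gamma_1\yt\,\phi_1(\hat x)^*,\qquad \dot\Bt_2=-\gamma_2\yt\,\phi_2(y)^* .
\end{aligned}
\right.
\end{equation}

\subsubsection{Proof that $(\xt,\yt)\to0$}

Assumption~\ref{ass:diss} gives $\|\xt(t)\|\leq\ee^{-\alpha t}\|\xt(0)\|$. As $\phi_1$ is Lipschitz, $d$ decays exponentially too. Let $E=\|\yt\|^2+\gamma_1^{-1}\|\Bt_1\|_\HS^2+\gamma_2^{-1}\|\Bt_2\|_\HS^2$. By \eqref{eq:rankone}, the terms containing $\Bt_1$ and $\Bt_2$ cancel in $\dot E$, and
\begin{equation}\label{eq:energy}
\dot E=-2\beta\|\yt\|^2+2\langle B_1d,\yt\rangle\leq-\beta\|\yt\|^2+\beta^{-1}\|B_1d\|^2 .
\end{equation}
The last term is integrable on $\R_+$, so $E$ is bounded and $\yt\in L^2(\R_+;Y)$. Then \eqref{eq:err} shows that $\|\dot\yt\|$ is bounded by some constant $L$. By \eqref{eq:mean} and the Cauchy-Schwarz inequality,
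\[
\|\yt(s)\|\leq h^{-1/2}\|\yt\|_{L^2((s,+\infty);Y)}+Lh .
\]
Letting $s\to+\infty$ and then $h\to0$ gives $\yt\to0$, which proves (i).

\subsubsection{Proof that $(\Bt_1P_X,\Bt_2P_Y)\to0$}

Let $\Bt=(\Bt_1\ \ \Bt_2)\in\LL_2(X\times Y,Y)$ and $M=\sup_t\|\Bt(t)\|_\HS$. The first line of \eqref{eq:err} also reads $\dot\yt=\Bt g+\hat B_1d-\beta\yt$, where $\hat B_1d-\beta\yt\to0$ by the previous step. The second line gives $\|\dot\Bt\|_\HS\to0$, so $\Bt(\sigma)-\Bt(t)\to0$ as $t\to+\infty$, uniformly in $\sigma\in[t,t+T+1]$. Since $g$ is bounded,
\[
r(t):=\sup_{\sigma\in[t,t+T+1]}\|\dot\yt(\sigma)-\Bt(t)g(\sigma)\|\longrightarrow0 .
\]
Fix $t$ and apply \eqref{eq:mean} to $f=\Bt(t)g(\cdot)$. For $s\in[t,t+T]$ and $h\in(0,1]$,
\begin{equation}\label{eq:frozen}
\|\Bt(t)g(s)\|\leq\frac{\|\yt(s+h)-\yt(s)\|}{h}+r(t)+M\omega_g(h).
\end{equation}
On the other hand, summing \eqref{eq:pe} over the vectors $v=\Bt(t)^*e_k$, where $(e_k)$ is a Hilbert basis of $Y$, gives
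\[
\kappa\|\Bt(t)P\|_\HS^2=\kappa\sum_k\|P\Bt(t)^*e_k\|^2\leq\int_t^{t+T}\|\Bt(t)g(s)\|^2\,\dd s .
\]
For fixed $h$, the first two terms on the right of \eqref{eq:frozen} tend to $0$ as $t\to+\infty$, uniformly in $s\in[t,t+T]$. Therefore
\begin{equation}\label{eq:final}
\limsup_{t\to+\infty}\|\Bt(t)P\|_\HS\leq M\sqrt{T/\kappa}\;\omega_g(h)\qquad\text{for all }h\in(0,1].
\end{equation}
If $g$ is uniformly continuous, the right-hand side tends to $0$ with $h$. Since $\|\Bt P\|_\HS^2=\|\Bt_1P_X\|_\HS^2+\|\Bt_2P_Y\|_\HS^2$, this proves (ii). \hfill$\blacksquare$

\section{A counterexample without uniform continuity}\label{sec:counter}

It is classical in finite dimension that \eqref{eq:pe} has to be accompanied by some regularity of the regressor, because fast oscillations are filtered out by the error equation \cite{MN77,NA89}. We check that this obstruction occurs within the class \eqref{eq:syst}. Take $X=Y=\R$ and
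\begin{gather*}
A_1(x)=-x,\qquad A_2=0,\qquad \psi(y)=24\,\ee^{y},\qquad \phi_1=\phi_2=\sin,\qquad B_1=B_2=0,\\
u_1=0,\qquad u_2=1,\qquad \beta=\gamma_1=\gamma_2=1 .
\end{gather*}
These data meet all the requirements of \cite[Theorem~4.4]{BCA22} on the system and the gains, including those recalled in Remark~\ref{rem:compare}. The pair $(x,y)=(12\,\ee^t,t)$ solves \eqref{eq:syst} on $\R_+$, with regressor $g=(g_1,g_2)=(\sin(12\,\ee^t),\sin t)$.

\begin{proposition}\label{prop:counter}
This regressor is persistently exciting with respect to $\Id_{\R^2}$. However, the solution of \eqref{eq:obs} starting from $(\hat x,\hat y,\hat B_1,\hat B_2)=(12,0,1,0)$ satisfies $\hat B_1(t)-B_1\geq\frac12$ for all $t\geq0$.
\end{proposition}

\begin{proof}
Integration by parts gives $|\int_a^b v^{-1}\ee^{iv}\,\dd v|\leq2/a$ for $0<a<b$. The substitution $v=12\,\ee^s$ then shows that the improper integral $G(t)=\int_t^{+\infty}g_1(s)\,\dd s$ converges, with $|G(t)|\leq\ee^{-t}/6$ and $\dot G=-g_1$. Likewise, the integral of $\cos(24\,\ee^s)$ over any compact interval of $\R_+$ has modulus at most $1/12$. On $[t,t+2\pi]$ we thus have
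\[
\int g_1^2\geq\pi-\frac1{24},\qquad
\int g_2^2=\pi,\qquad
\Big|\int g_1g_2\Big|=\Big|\big[-G\sin\big]_t^{t+2\pi}+\int G\cos\Big|\leq\frac26+\frac16=\frac12 .
\]
As $\pi-\frac1{24}-\frac12>2$, condition \eqref{eq:pe} holds with $T=2\pi$ and $\kappa=2$.

Since $\hat x=x$, we have $d=0$, and \eqref{eq:energy} gives $\yt^2+\Bt_1^2+\Bt_2^2\leq1$. Hence $|\yt|\leq1$ and, by \eqref{eq:err}, $|\dot\yt|\leq\sqrt3<2$. Integrating $\dot\Bt_1=\yt\,\dot G$ by parts, with $\yt(0)=0$, we obtain
\[
\Bt_1(t)=1+\yt(t)G(t)-\int_0^t\dot\yt(s)G(s)\,\dd s\geq1-\frac16-\frac26=\frac12 .\qedhere
\]
\end{proof}

\section{Conclusion}

Under the dissipativity, boundedness and Lipschitz hypotheses of \cite{BCA22}, the analysis of the observer reduces to the energy estimate \eqref{eq:energy} and two uses of the elementary inequality \eqref{eq:mean}. The state converges for all positive gains, and the operators converge in the weighted norm when the regressor is persistently exciting and uniformly continuous. This continuity cannot simply be deleted, even for constant inputs, but it is automatic for neural fields with bounded or uniformly continuous inputs. We have not addressed the design of inputs that make the regressor persistently exciting, a question raised in \cite{BCA22}.

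\end{document}
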